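# A short stability proof for adaptive tracking MPC with an online identified affine model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strelnikova, Köhler and Berberich control an unknown nonlinear system by tracking model predictive control (MPC), using an affine model fitted to a moving data window. We give a short, self-contained proof of their practical exponential stability theorem. The hypotheses are theirs: regularity of the identified models and of their optimal steady states, persistent excitation, a small offset weight, and slowly varying initial data near the steady-state manifold. The proof uses one Lyapunov function and needs no case distinction. It also shows that the residual term decays, at a rate that depends on the offset weight. As a consequence, uniform excitation can last only finitely long along such trajectories. We therefore prove the estimate for as long as the assumptions hold, and also under a weaker accuracy condition that can hold forever.

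## 1 Introduction

Tracking MPC optimizes over an artificial steady state and penalizes its offset from the setpoint [5]. If this penalty is small, the state moves slowly, and a local affine model can predict a nonlinear plant. Berberich et al. developed this idea for the exact linearization [2] and for a direct data-driven predictor [3]. Strelnikova, Köhler and Berberich [1] use a least-squares model and state practical exponential stability of the optimal reachable steady state.

The proof in [1] is a sketch. It adapts [2, Theorem 1], adds an inherent robustness argument [4], and bounds the spread of the data by a separate induction modelled on [3, Theorem 2]. The decrease estimate of [2] in turn takes two appendices, one for each of two candidate solutions. We are not aware of a later proof. The recent adaptive scheme in [8] assumes a known linear parametrization and a reachable setpoint, so it addresses a different problem.

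In this paper, we prove [1, Theorem 1] without using any of these results. Three choices shorten the argument.

- Near the steady-state manifold, the constraints on the predicted inputs are inactive. The MPC problem then becomes a minimization over steady states alone.
- We subtract the *true* optimal steady-state cost from the value function. This is a constant, whereas the cost subtracted in [1, 2] changes with the model. The option is mentioned in [2, Section III-B] and set aside because a lower bound appeared difficult. We obtain that bound from Brouwer's fixed point theorem.
- We add a fading memory of the state increments. It absorbs the identification error, and so replaces both the robustness argument and the separate induction.

Several ingredients are known, and we reprove them where needed. The least-squares error bound is from [1], and the shifted candidate is standard [5]. Bounding the distance to the optimal steady state by the distance to the artificial one is due to Soloperto et al. [6]; see also [7, Lemma 2] and [8, Proposition 4]. We derive this bound by the usual monotonicity argument for proximal maps [10]. The fading memory follows the normalizing signals of robust adaptive control [9].

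Section 2 describes the plant and the estimator, and Section 3 the controller. Section 4 contains the theorem and its proof. Section 5 discusses the excitation assumption and gives an example, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_P^2=x^\top Px$. Tuples of vectors are read as stacked columns. The symbols $\lambda_{\min}$, $\lambda_{\max}$ and $\sigma_{\min}$ denote extreme eigenvalues and the smallest singular value.

## 2 Preliminaries

### 2.1 Problem setup

The plant is
$$
x_{t+1}=f(x_t,u_t)=f_0(x_t)+Bu_t,\qquad y_t=h(x_t,u_t)=h_0(x_t)+Du_t, \tag{1}
$$
where $x_t\in\mathbb R^n$, $y_t\in\mathbb R^p$, and $f_0,h_0$ are $C^2$. We write $F=(f,h)$. Inputs lie in a compact set $\mathbb U\subset\mathbb R^m$. Steady-state inputs lie in a nonempty compact convex set $\mathbb U^{\rm s}\subset\operatorname{int}\mathbb U$.

For a setpoint $y^{\rm r}$, which need not be reachable, and a weight $S\succ0$, put
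$$
J(y)=\|y-y^{\rm r}\|_S^2,\qquad \mathcal Z=\{(x,u,y): u\in\mathbb U^{\rm s},\ F(x,u)=(x,y)\}.
$$
As in [1], $J$ is assumed to have a unique minimizer $(x^{\rm sr},u^{\rm sr},y^{\rm sr})$ on $\mathcal Z$. Its value is $J^*$.

### 2.2 System identification

The linearization of (1) at $\tilde x$ has the coefficient matrix
$$
\Theta(\tilde x)=\begin{bmatrix}f_0'(\tilde x)&B&f_0(\tilde x)-f_0'(\tilde x)\tilde x\\ h_0'(\tilde x)&D&h_0(\tilde x)-h_0'(\tilde x)\tilde x\end{bmatrix}.
$$
On each closed ball $X$, the map $\Theta$ is Lipschitz, and Taylor's theorem gives $c_X\ge0$ with
$$
\|F(x,u)-\Theta(\tilde x)(x,u,1)\|\le c_X\|x-\tilde x\|^2\qquad(x,\tilde x\in X,\ u\in\mathbb R^m). \tag{2}
$$

Let $Z_t$ and $H_t$ have the columns $(x_k,u_k,1)$ and $(x_{k+1},y_k)$, respectively, for $k=t-N,\dots,t-1$. These measurements form the data set $\mathcal D_t$. When $Z_t$ has full row rank, the least-squares model is
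$$
\hat\Theta_t=\begin{bmatrix}\hat A_t&\hat B_t&\hat e_t\\ \hat C_t&\hat D_t&\hat r_t\end{bmatrix}=H_tZ_t^\top(Z_tZ_t^\top)^{-1}. \tag{3}
$$
We write $\hat F_t=(\hat f_t,\hat h_t)$ for the map $(x,u)\mapsto\hat\Theta_t(x,u,1)$. The convex set $\hat{\mathcal Z}_t$ is defined like $\mathcal Z$, with $\hat F_t$ in place of $F$.

## 3 Adaptive tracking MPC scheme

Fix $Q,R\succ0$ and a horizon $L\ge n$. The controller of [1] solves
$$
\begin{aligned}
J^*_{\rm MPC}(x_t,\mathcal D_t)=\min\ & J(y^{\rm s})+\sum_{k=0}^{L-1}\big(\|\hat x_k-x^{\rm s}\|_Q^2+\|\hat u_k-u^{\rm s}\|_R^2\big)\\
\text{s.t. }\ &\hat x_{k+1}=\hat f_t(\hat x_k,\hat u_k),\quad \hat u_k\in\mathbb U\quad(0\le k<L),\\
&\hat x_0=x_t,\quad \hat x_L=x^{\rm s},\quad (x^{\rm s},u^{\rm s},y^{\rm s})\in\hat{\mathcal Z}_t .
\end{aligned} \tag{4}
$$
The value is $+\infty$ if (4) is infeasible. In [1], the terminal constraint is printed with index $N$, which we read as $L$. The literal version with $n\le N\le L$ is equivalent to (4) with horizon $N$, so it is covered as well.

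**Algorithm 1.** Start from the data $\mathcal D_N$. At each *update time* $t=N+ni$, $i\ge0$, compute (3), solve (4), and apply the first $n$ optimal inputs.

## 4 Theoretical analysis

The idea is to compare two quantities. Each update lowers the cost by a multiple of the squared distance between the state and the artificial steady state. Model errors raise the cost by a small multiple of this quantity and of the recent squared state increments. New increments are controlled by the same distance. Hence a weighted sum of the cost and the past increments decreases.

### 4.1 Technical assumptions and definitions

The following assumptions are those of [1], with constants that are uniform in $t$.

**Assumption 1.** The matrix $\begin{bmatrix}\hat A_t-I&\hat B_t\\ \hat C_t&\hat D_t\end{bmatrix}$ has full column rank, and its smallest singular value is at least $\sigma_s>0$.

Applying this matrix to a difference of steady states gives
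$$
\sigma_s\|(x-x',u-u')\|\le\|y-y'\|\qquad\text{for }(x,u,y),(x',u',y')\in\hat{\mathcal Z}_t. \tag{5}
$$

**Assumption 2.**

(a) $\sigma_{\min}([\hat B_t\ \cdots\ \hat A_t^{n-1}\hat B_t])\ge\sigma_c>0$.

(b) $\sigma_{\min}(I-\hat A_t)\ge\sigma_l>0$.

(c) The pairs $(x,u)$ occurring in $\hat{\mathcal Z}_t$ lie in a compact set $\mathcal B$.

By (b), $\hat{\mathcal Z}_t$ is an affine image of $\mathbb U^{\rm s}$, so it is nonempty and compact. By strict convexity and (5), $J$ has a unique minimizer $(\hat x_t^{\rm sr},\hat u_t^{\rm sr},\hat y_t^{\rm sr})$ on it. Put
$$
V(x_t,\mathcal D_t)=J^*_{\rm MPC}(x_t,\mathcal D_t)-J(\hat y_t^{\rm sr}).
$$
We use $V$ only to state the initial condition.

**Assumption 3.** $\|x_t-x^{\rm sr}\|^2\le c_u\|x_t-\hat x_t^{\rm sr}\|^2$.

A matching lower bound is also assumed in [1]. We do not need it.

**Assumption 4.** $Z_t$ has full row rank and $\sigma_{\min}(Z_t)\ge\sigma_Z>0$.

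From now on, $X$ is a fixed closed ball that contains the unit ball around every state occurring in $\mathcal B$. Assumption 4 will serve only to establish the following *accuracy condition*, for some $\kappa\ge0$:
$$
\|\hat\Theta_t-\Theta(x_t)\|\le\kappa\sum_{k=t-N}^{t-1}\|x_k-x_t\|^2\qquad\text{whenever }x_{t-N},\dots,x_t\in X. \tag{6}
$$
The *fixed data* are $f,h,y^{\rm r},Q,R,L,N,\mathbb U,\mathbb U^{\rm s},\mathcal B,X,\sigma_s,\sigma_c,\sigma_l$, together with $\sigma_Z$ or $\kappa$. They do not include $S$.

### 4.2 Practical exponential stability

**Theorem 1.** *There are $\bar\varepsilon,V_{\max},s_u>0$, depending only on the fixed data, with the following property. For each $S\succ0$ with $\lambda_{\max}(S)<s_u$, there are $C>0$ and $c_V\in(0,1)$, depending only on the fixed data, $S$ and $c_u$, such that the statement below holds.*

*Let $N\le T\le\infty$ and $\varepsilon\in[0,\bar\varepsilon]$. Suppose that Assumptions 1–4 hold at every update time $t\le T$ reached by Algorithm 1, and that*
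$$
V(x_N,\mathcal D_N)\le V_{\max},\qquad \|x_N-x_k\|^2\le\varepsilon\quad(0\le k<N). \tag{7}
$$
*Then, for every $t=N+ni\le T$, problem (4) is feasible and*
$$
\|x_t-x^{\rm sr}\|^2\le C\,c_V^{\,i}\big(\|x_0-x^{\rm sr}\|^2+\varepsilon\big). \tag{8}
$$
*The same is true without Assumption 4, for any $N\ge0$, if (3) is replaced by arbitrary models satisfying (6).*

Taking $T=\infty$ gives [1, Theorem 1], namely
$$
\|x_t-x^{\rm sr}\|^2\le c_V^iC\|x_0-x^{\rm sr}\|^2+\beta(\varepsilon),\qquad \beta(\varepsilon)=C\varepsilon .
$$
None of the constants depends on $\varepsilon$. As in [2], $C$ and $c_V$ depend on the chosen weight $S$; see also Section 5.1.

*Proof.* Put $q=\lambda_{\min}(Q)$ and $s=\lambda_{\max}(S)$. The symbol $O(\cdot)$ denotes a bound in norm whose constant depends only on the fixed data. We assume $s\le\bar s$ and use two thresholds $\rho,\bar s\in(0,1]$. They will be reduced finitely many times, depending only on the fixed data, and the $O$-constants do not depend on them.

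Call an update time $t\le T$ *regular* if $x_0,\dots,x_t\in X$. The estimates in Steps 1–4 concern regular times. Step 5 shows that all update times $t\le T$ are regular.

**1) Model error**

By (2), $H_t=\Theta(x_t)Z_t+\Delta$, where the column of $\Delta$ belonging to time $k$ has norm at most $c_X\|x_k-x_t\|^2$. Under Assumption 4,
$$
\hat\Theta_t-\Theta(x_t)=\Delta Z_t^\top(Z_tZ_t^\top)^{-1},
$$
so (6) holds with $\kappa=c_X/\sigma_Z$. From here on we use only (6) and Assumptions 1–3.

Define the fading memory
$$
g_0=0,\qquad g_{k+1}=\tfrac12g_k+\|x_{k+1}-x_k\|^2 .
$$
Each of the last $N$ squared increments enters $g_t$ with weight at least $2^{-N}$. The sum in (6) is therefore $O(g_t)$. Together with (2), this gives, for $x\in X$ and $u\in\mathbb U$,
$$
\hat\Theta_t=\Theta(x_t)+O(g_t),\qquad \hat F_t(x,u)=F(x,u)+O\big(g_t+\|x-x_t\|^2\big). \tag{9}
$$
Since $g_t=O(1)$, the matrix $\hat\Theta_t$ and the outputs in $\hat{\mathcal Z}_t$ are $O(1)$. On outputs of size $O(1)$, both $J$ and its Lipschitz constant are $O(s)$.

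An approximate steady state of the model lies close to an exact one. Indeed, for $u\in\mathbb U^{\rm s}$ let $(x',u,y')$ be the element of $\hat{\mathcal Z}_t$ with input $u$. For any $x,y$,
$$
x'-x=(I-\hat A_t)^{-1}(\hat f_t(x,u)-x),\qquad y'-y=\hat C_t(x'-x)+\hat h_t(x,u)-y .
$$
Hence
$$
(x',y')=(x,y)+O\big(\|\hat F_t(x,u)-(x,y)\|\big). \tag{10}
$$

**2) Reduction to a problem over steady states**

Define the symmetric matrix $P_t$ by the linear-quadratic (LQ) problem
$$
\|\xi_0\|_{P_t}^2=\min\Big\{\sum_{k=0}^{L-1}\big(\|\xi_k\|_Q^2+\|v_k\|_R^2\big):\ \xi_{k+1}=\hat A_t\xi_k+\hat B_tv_k,\ \xi_L=0\Big\}.
$$
Clearly $P_t\succeq Q$. The Hessian of this problem is positive definite, and its constraint matrix has full row rank by controllability and $L\ge n$. Its linear optimality system is thus invertible. By Cramer's rule, $P_t$ is a smooth function of $(\hat A_t,\hat B_t)$ on the open set of controllable pairs.

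At regular times, these pairs lie in a fixed compact subset of that open set, by Step 1 and Assumption 2(a). On this subset, $P_t$ is bounded and Lipschitz in $(\hat A_t,\hat B_t)$.

If the constraints $\hat u_k\in\mathbb U$ are dropped, (4) becomes
$$
W_t=\min_{(x,u,y)\in\hat{\mathcal Z}_t}\ \|x_t-x\|_{P_t}^2+J(y)\ \le\ J^*_{\rm MPC}(x_t,\mathcal D_t). \tag{11}
$$
The minimizer $(x^{\rm s},u^{\rm s},y^{\rm s})$ is unique by strict convexity in $(x,y)$ and (5). We suppress its index $t$ and put
$$
a_t=\|x_t-x^{\rm s}\|^2,\qquad E_t=a_t+g_t .
$$
These definitions, and the bound $P_t\succeq Q$, do not require regularity.

**3) Feasibility and decrease**

Suppose $E:=E_t\le\rho$. Let $(\xi_k,v_k)$ solve the LQ problem from $\xi_0=x_t-x^{\rm s}$. Its cost is $O(a_t)$, so $\xi_k,v_k=O(\sqrt{a_t})$. Recall that $\mathbb U^{\rm s}$ is a compact subset of $\operatorname{int}\mathbb U$. For small $\rho$, therefore,
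$$
\hat u_k:=u^{\rm s}+v_k\in\mathbb U,\qquad \hat x_k:=x^{\rm s}+\xi_k\in X .
$$
Thus (4) is feasible, and this is its unique solution. The tail from $k=n$, padded with zeros, is admissible for the LQ problem from $\xi_n$. Consequently,
$$
\|\xi_n\|_{P_t}^2\le\|\xi_0\|_{P_t}^2-qa_t. \tag{12}
$$

Now let $t+n\le T$. We claim that
$$
x_{t+k}=\hat x_k+O(E)\quad\text{and}\quad x_{t+k}\in X\qquad(0\le k\le n). \tag{13}
$$
This is clear for $k=0$. If it holds for some $k<n$, then Lipschitz continuity of $f_0$ on $X$ and (9) give
$$
x_{t+k+1}=f(\hat x_k,\hat u_k)+O(E)=\hat x_{k+1}+O(E).
$$
This point is within $O(\sqrt\rho)$ of $x^{\rm s}$, so it lies in $X$ for small $\rho$. This proves (13), and $t+n$ is regular.

By (13), the $n$ new increments are $O(\sqrt{a_t}+E)$. Hence there is a constant $c_1>0$, depending only on the fixed data, such that
$$
g_{t+n}\le\tfrac12g_t+c_1(a_t+E^2). \tag{14}
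$$
In particular, $g_{t+n}=O(E)$. Moreover, $x_t$ and $x_{t+n}$ are both within $O(\sqrt E)$ of $x^{\rm s}$. Using (9) at both times, we obtain
$$
\hat\Theta_{t+n}=\hat\Theta_t+O(\sqrt E),\qquad \hat F_{t+n}(x^{\rm s},u^{\rm s})=(x^{\rm s},y^{\rm s})+O(E).
$$
The first relation gives $P_{t+n}=P_t+O(\sqrt E)$. By the second and (10), there is $(x',u^{\rm s},y')\in\hat{\mathcal Z}_{t+n}$ with $(x',y')=(x^{\rm s},y^{\rm s})+O(E)$.

Insert this candidate into (11) at time $t+n$. Since $x_{t+n}-x'=\xi_n+O(E)$, inequality (12) yields
$$
\begin{aligned}
W_{t+n}&\le\|\xi_n\|_{P_t}^2+J(y^{\rm s})+O(E^{3/2}+sE)\\
&\le W_t-qa_t+O(E^{3/2}+sE).
\end{aligned} \tag{15}
$$
Set
$$
\mu=\frac q{1+c_1},\qquad \Phi_t=W_t+\mu g_t .
$$
Adding $\mu$ times (14) to (15) gives
$$
\Phi_{t+n}\le\Phi_t-\mu a_t-\tfrac\mu2g_t+O\big((\sqrt\rho+s)E\big).
$$
For small $\rho$ and $\bar s$, we conclude that
$$
\Phi_{t+n}\le\Phi_t-\tfrac\mu4E_t. \tag{16}
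$$

**4) Bounds on the Lyapunov function $\Phi_t-J^*$**

We still assume $E=E_t\le\rho$.

*Lower bound.* We find a steady state of the plant near $x^{\rm s}$. On the ball $\|x-x^{\rm s}\|\le\sqrt E$, which lies in $X$, consider
$$
G(x)=x^{\rm s}+(I-\hat A_t)^{-1}\big(f(x,u^{\rm s})-\hat f_t(x,u^{\rm s})\big).
$$
By (9), $G(x)=x^{\rm s}+O(E)$. For small $\rho$, the continuous map $G$ thus sends this closed ball into itself. By Brouwer's theorem it has a fixed point $\bar x=x^{\rm s}+O(E)$.

Since $(I-\hat A_t)(\bar x-x^{\rm s})=\bar x-\hat f_t(\bar x,u^{\rm s})$, the fixed point equation says $\bar x=f(\bar x,u^{\rm s})$. Also, $h(\bar x,u^{\rm s})=y^{\rm s}+O(E)$ by (9). Optimality of $J^*$ gives $J^*\le J(y^{\rm s})+O(sE)$. On the other hand, $\Phi_t\ge\mu E+J(y^{\rm s})$ because $\mu\le q$. For small $\bar s$, therefore,
$$
\Phi_t-J^*\ge\tfrac\mu2E_t. \tag{17}
$$

The thresholds $\rho,\bar s$ are now fixed. Write $d_t=\|x_t-x^{\rm sr}\|$, and let $O_S(\cdot)$ allow constants that also depend on $S$ (hence on $x^{\rm sr}$) and on $c_u$.

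*Upper bound.* Put $\eta=d_t^2+g_t$, and note that $\eta=O_S(1)$. Using (2) on a ball containing $X$ and $x^{\rm sr}$, we get, as in (9),
$$
\hat F_t(x^{\rm sr},u^{\rm sr})=(x^{\rm sr},y^{\rm sr})+O_S(\eta).
$$
By (10), some element of $\hat{\mathcal Z}_t$ is within $O_S(\eta)$ of $(x^{\rm sr},u^{\rm sr},y^{\rm sr})$. Inserting it into (11) gives $W_t\le J^*+O_S(\eta)$.

*Distance to the optimal steady state.* The first-order optimality conditions on the convex set $\hat{\mathcal Z}_t$, for (11) and for $J$, give
$$
\begin{aligned}
(x^{\rm s}-x_t)^\top P_t(\hat x_t^{\rm sr}-x^{\rm s})+(y^{\rm s}-y^{\rm r})^\top S(\hat y_t^{\rm sr}-y^{\rm s})&\ge0,\\
(\hat y_t^{\rm sr}-y^{\rm r})^\top S(y^{\rm s}-\hat y_t^{\rm sr})&\ge0 .
\end{aligned}
$$
Adding them and using (5), we find
$$
\lambda_{\min}(S)\,\sigma_s^2\,\|x^{\rm s}-\hat x_t^{\rm sr}\|^2\le\|y^{\rm s}-\hat y_t^{\rm sr}\|_S^2\le\|P_t\|\sqrt{a_t}\,\|x^{\rm s}-\hat x_t^{\rm sr}\| .
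$$
So $x_t-\hat x_t^{\rm sr}=O_S(\sqrt{a_t})$, and Assumption 3 gives $d_t^2=O_S(a_t)$.

The last two bounds provide a constant $K\ge\max\{1,\mu\}$, depending only on the fixed data, $S$ and $c_u$, such that
$$
d_t^2\le Ka_t,\qquad \Phi_t-J^*\le K(d_t^2+g_t)\le K^2E_t. \tag{18}
$$

**5) Induction**

At time $N$, we have $J(y^{\rm s})\ge J(\hat y_N^{\rm sr})$. Thus (7) and (11) give
$$
qa_N\le W_N-J(\hat y_N^{\rm sr})\le V_{\max}.
$$
Take $V_{\max}\le q/4$ and $\bar\varepsilon\le1/4$. Then $x_0,\dots,x_N$ are within distance $1$ of $x^{\rm s}$, so $N$ is regular.

Each initial squared increment is at most $4\varepsilon$, which gives $g_N\le8\varepsilon$. Since $J(\hat y_N^{\rm sr})=O(s)$, we obtain
$$
\Phi_N\le V_{\max}+8\mu\bar\varepsilon+O(s)\le\mu\rho
$$
once $V_{\max}$, $\bar\varepsilon$ and $s_u\le\bar s$ are small. These choices depend only on the fixed data.

Suppose that $t$ is regular and $\Phi_t\le\mu\rho$. Then $E_t\le\rho$, because $\mu E_t\le\Phi_t$. By Step 3, problem (4) is feasible at $t$. If $t+n\le T$, then $t+n$ is regular and $\Phi_{t+n}\le\mu\rho$. By induction, Steps 3 and 4 apply at every update time $t\le T$.

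Finally, (16) and (18) give
$$
\Phi_{t+n}-J^*\le c_V(\Phi_t-J^*),\qquad c_V=1-\frac{\mu}{4K^2}\in(0,1).
$$
For $t=N+ni\le T$, (17) and (18) now yield
$$
d_t^2\le KE_t\le\frac{2K}\mu(\Phi_t-J^*)\le\frac{2K^2}\mu\,c_V^{\,i}\,(d_N^2+g_N). \tag{19}
$$
Since $d_N^2+g_N\le2d_0^2+10\varepsilon$, this is (8) with $C=20K^2/\mu$. ∎

## 5 Discussion and example

### 5.1 The excitation assumption

It was noted in [3] that uniform excitation stands in the way of asymptotic stability. Here the conflict can be quantified. For a unit vector $w\in\mathbb R^n$, the vector $v=(w,0,-w^\top x_t)$ has norm at least one, and $Z_t^\top v$ has the entries $w^\top(x_k-x_t)$. Assumption 4 therefore forces
$$
\sigma_Z^2\le\sum_{k=t-N}^{t-1}\|x_k-x_t\|^2. \tag{20}
$$
This has two consequences.

First, (7) and (20) imply $\varepsilon\ge\sigma_Z^2/N$. Read literally, [1, Theorem 1] is thus satisfied by any $\bar\varepsilon<\sigma_Z^2/N$, since no trajectory then meets its hypotheses. This also settles the reading in which $C$ and $c_V$ must be independent of $S$. Such an argument says nothing about the controller, and the proof in Section 4 makes no use of (20).

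Second, (19) makes $g_t$ decay geometrically. By (20), a trajectory that satisfies the other hypotheses of Theorem 1 can satisfy Assumption 4 only up to a finite time. This is why we include $T$ and condition (6) in the theorem.

Our thresholds depend on $\sigma_Z$ only through the ratio $\kappa=c_X/\sigma_Z$ of curvature to excitation. For a given nonlinear plant, we do not claim that $\bar\varepsilon\ge\sigma_Z^2/N$, nor that Algorithm 1 generates exciting data.

### 5.2 The accuracy condition

Condition (6) is free of this conflict. The exact linearization $\hat\Theta_t=\Theta(x_t)$ satisfies it at all times with $\kappa=0$. The proof uses Assumption 3 only for $x_t\in X$. Taking $N=0$ and $\varepsilon=0$ therefore recovers the model-based exponential stability theorem [2, Theorem 1], on which the sketch in [1] rests.

For a concrete instance, let
$$
x_{t+1}=\tfrac12\arctan x_t+u_t,\qquad y_t=x_t,\qquad y^{\rm r}=0,
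$$
with $\mathbb U=[-2,2]$ and $\mathbb U^{\rm s}=[-1,1]$. Every linearization has slope $A\in(0,\frac12]$ and offset $|e|<1$. Its steady states $x=(u+e)/(1-A)$ lie in $[-4,4]$. The matrix in Assumption 1 is bounded and has determinant $-1$. Hence Assumptions 1 and 2 hold.

The input $u=-e$ gives $\hat x_t^{\rm sr}=0=x^{\rm sr}$, so Assumption 3 holds with $c_u=1$. If $x_0$ is any admissible steady state of the plant, the initial value of $V$ is at most $16S$. For small $S$, the theorem thus applies with $T=\infty$ from every point of the steady-state manifold.

## 6 Conclusion

Under the assumptions of [1], the stability estimate follows from a single Lyapunov function: the MPC value, minus the true optimal steady-state cost, plus a fading memory of the state increments. Identification enters only through the accuracy condition (6), so the same proof covers the model-based scheme of [2]. How to maintain (6) from closed-loop data alone, without uniform excitation, is not addressed here.
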